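# TWO-SIDED AND UNIFORM SUB-GAUSSIAN BOUNDS FOR r-CORRELOGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a mean square continuous standard stationary Gaussian process be observed with time horizon $T$, and let $q_T$ be the largest mass that its spectral measure gives to an interval of length $1/T$. We prove that at every lag the sub-Gaussian standard of the centered relay correlogram is at most $\min\{1,10\sqrt{q_T}\}$, and that its supremum over the lags is at least $\sqrt{q_T}/\pi$. For nonnegative correlation functions we find its order at each lag, and for the Ornstein–Uhlenbeck process its exact value. We also prove a sub-Gaussian bound, on the same scale $\sqrt{q_T}$ and with an additional entropy term, for the largest error over lags in $[0,L]$, $L\le T$.

**Key words.** relay correlogram, sub-Gaussian standard, spectral measure, Föllmer drift, self-normalized inequality, confidence band

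## 1. Introduction

This paper studies how accurately the correlation function of a stationary Gaussian process can be estimated when one factor of each product is replaced by its sign. Throughout, $Z=\{Z(t)\}$ is a real, mean square continuous, stationary Gaussian process with $\mathbf EZ(t)=0$ and $\operatorname{Var}Z(t)=1$. We may assume that $Z$ is defined on the whole line and is measurable. Its correlation function and spectral measure are related by
$$\rho(h)=\mathbf EZ(0)Z(h)=\int_{\mathbb R}e^{i\omega h}\,\mu(d\omega).$$

**Definition 1.1.** The *relay correlation function* is $\rho^r(h)=\mathbf E[Z(0)\operatorname{sign}Z(h)]=\sqrt{2/\pi}\,\rho(h)$. The *r-correlogram* with horizon $T>0$ and its centered version are
$$\widehat R^r(h)=\frac1T\int_0^TZ(t)\operatorname{sign}Z(t+h)\,dt,\qquad \widehat U^r(h)=\widehat R^r(h)-\rho^r(h).$$

We take the integral pathwise; it agrees a.s. with the mean square Riemann integral. The function $\widehat R^r$ is a.s. continuous, being a convolution of an integrable function with a bounded one.

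The *sub-Gaussian standard* of a random variable (r.v.) $\xi$ is
$$\tau(\xi)=\inf\{a>0:\ \mathbf Ee^{\theta\xi}\le e^{a^2\theta^2/2}\text{ for all real }\theta\}.$$
It controls the tails through
$$\mathbf P(|\xi|\ge x)\le2e^{-x^2/(2\tau^2(\xi))}.\tag{1.1}$$
See [2] for this notion and for exponential bounds for the ordinary correlogram. Improving an estimate from Castellucci's thesis [3], Giuliano, Ordóñez Cabrera, and Volodin obtained the following result, which is the best bound for the r-correlogram that we have found in the literature.

**Theorem 1.1** ([6, Theorem 2.1]). *For all $T>0$ and $h\ge0$, $\tau(\widehat U^r(h))\le2$.*

This bound does not decrease as $T$ grows, and it treats one lag at a time. We replace it by a bound that has the correct order in $T$ for every spectral measure, in the sense of the supremum over lags. We then extend the bound to all lags of an interval simultaneously.

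Several general results are close to this problem. Since the sign is discontinuous, concentration for Lipschitz functions does not apply directly. Barber and Kolar [1, Lemma 4.5] and Zou and Vershynin [14] treat signs and other bounded functions of a Gaussian vector. Their constants involve the condition number of the covariance matrix, which is unbounded under fine sampling of $Z$. Klein, Landau, and Shucker [8] bound Laplace transforms of $\int V(Z(t))\,dt$ when $\rho$ is integrable. Closest is the Gaussian Brascamp–Lieb inequality in the form of Chen, Dafnis, and Paouris [4]. After regressing $Z(t)$ on $Z(t+h)$, it gives another route to a pointwise upper bound like (2.1) below.

We use instead Föllmer's drift, in the way Lehec [10] used it to prove the Brascamp–Lieb inequality. This also yields the self-normalized inequality (3.4), on which our uniform bound depends.

## 2. Main results

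Write $\tau_T(h)=\tau(\widehat U^r(h))$ and
$$q_T=\sup_{\omega\in\mathbb R}\mu\bigl([\omega,\omega+1/T]\bigr),\qquad 
\lambda_T=\sup\Bigl\{\frac1T\operatorname{Var}\int_0^TgZ\,dt:\ \int_0^Tg^2dt\le1\Bigr\}.$$
Both numbers lie in $(0,1]$. The letter $C$ denotes absolute constants, which may change from line to line.

**Theorem 2.1.** *For all $T>0$ and $h\ge0$,*
$$\tau_T(h)\le\min\{1,(1+\sqrt5)\sqrt{\lambda_T}\}\le\min\{1,10\sqrt{q_T}\}.\tag{2.1}$$
*Conversely, for every real $\omega$,*
$$\tau_T(h)\ge\frac1\pi\Bigl(|\cos\omega h|-\frac hT\Bigr)\,\mu\Bigl(\Bigl[\omega-\frac1{2T},\omega+\frac1{2T}\Bigr]\Bigr)^{1/2}.\tag{2.2}$$
*In particular,*
$$\frac{\sqrt{q_T}}\pi\le\sup_{h\ge0}\tau_T(h)\le10\sqrt{q_T},\tag{2.3}$$
*and $\max\{\tau_T(h),\tau_T(2h)\}\ge\sqrt{q_T}/(4\pi)$ for every $h\in[0,T/8]$.*

*Remark 2.1.* A lower bound of order $\sqrt{q_T}$ cannot hold at each lag for all processes. Let $Z(t)=\xi\cos t+\eta\sin t$ with independent standard normal $\xi,\eta$. For $T=\pi$ we have $q_T=1/2$, while $\widehat U^r(\pi/2)=0$.

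For nonnegative correlation functions there are no such exceptional lags. Put $\sigma_T^2=\operatorname{Var}\bigl(T^{-1}\int_0^TZ(t)\,dt\bigr)$.

**Theorem 2.2.** *If $\rho(t)\ge0$ for all $t$, then $\sigma_T\le\tau_T(h)\le7\sigma_T$ for all $T>0$ and $h\ge0$. If $\rho(t)=e^{-\alpha|t|}$ with $\alpha>0$, then for all $T>0$ and $h\ge0$*
$$\tau_T^2(h)=\sigma_T^2=\frac{2(\alpha T-1+e^{-\alpha T})}{\alpha^2T^2}.\tag{2.4}$$

Letting $\alpha\to0$ shows that $1$ is the smallest constant that can replace $2$ in Theorem 1.1.

To state the uniform bound, let $d(t)=\sqrt{2(1-\rho(t))}$. With $|\cdot|$ denoting Lebesgue measure, put, for $0<p\le1$,
$$m_L(\varepsilon)=\frac{|\{t\in[0,L]:d(t)\le\varepsilon\}|}L,\qquad \bar d_L(p)=\min\{\varepsilon\ge0:m_L(\varepsilon)\ge p\}.$$
Thus $\bar d_L$ is the nondecreasing rearrangement of $d$ on $[0,L]$. The truncated entropy integral
$$\mathcal E_{L,T}=\int_0^{1/\sqrt{q_T}}\bar d_L(e^{-u^2})\,du$$
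is always finite, since $\bar d_L\le2$.

**Theorem 2.3.** *There is an absolute constant $C$ such that, for all $0<L\le T$ and $x\ge0$,*
$$\mathbf P\Bigl(\sup_{0\le h\le L}|\widehat U^r(h)|>C\sqrt{q_T}\,(1+\mathcal E_{L,T}+x)\Bigr)\le e^{-x^2}.\tag{2.5}$$

No mixing condition, spectral density, or path regularity is required. We do not claim that the constants $1+\sqrt5$, $10$ and $7$ are optimal, or that $\mathcal E_{L,T}$ is the right entropy term for every process.

**Corollary 2.1.** *For all $T>0$, $h\ge0$ and $x>0$,*
$$\mathbf P\bigl(|\widehat R^r(h)-\rho^r(h)|\ge x\bigr)\le2\exp\Bigl\{-\frac{x^2}{\min\{2,200q_T\}}\Bigr\}.$$
*As $T\to\infty$, $\sup_h\tau_T(h)$ tends to zero if and only if $\mu$ has no atoms. It is $O(T^{-1/2})$ if and only if $\mu$ has a bounded density.*

*Proof.* Combine (1.1), (2.1) and (2.3). The limit of $q_T$ is the mass of the largest atom of $\mu$, and $Tq_T$ stays bounded exactly when $\mu$ has a bounded density. Corollary 2.1 is proved.

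*Remark 2.2.* The tail bound printed in [6, Corollary 2.1] is $2e^{-\pi^2x^2/8}$. This appears to be a misprint: Theorem 1.1 gives $2e^{-x^2/8}$, and the printed bound fails for large $x$ when $Z(t)\equiv Z(0)$.

Let $\|\xi\|_{\psi_2}=\inf\{a>0:\mathbf Ee^{\xi^2/a^2}\le2\}$.

**Corollary 2.2.** *Let $S_{L,T}=\sup_{0\le h\le L}|\widehat U^r(h)|$.*

(i) *If $\mu$ has no atoms, then $\|S_{L,T}\|_{\psi_2}\to0$ as $T\to\infty$ for each fixed $L$.*

(ii) *If $Z$ has continuous paths and $M_L=\mathbf E\max_{[0,L]}Z$, then for $0<L\le T$*
$$C^{-1}\sqrt{q_T}\le\|S_{L,T}\|_{\psi_2}\le C(1+M_L)\sqrt{q_T}.$$

*Proof.* By (2.5), $\|S_{L,T}\|_{\psi_2}\le C\sqrt{q_T}(1+\mathcal E_{L,T})$. We have $\sqrt{q_T}\,\mathcal E_{L,T}=\int_0^1\bar d_L(e^{-u^2/q_T})\,du$, and $\bar d_L(0+)=0$ by continuity of $\rho$. Dominated convergence gives (i).

The lower bound in (ii) follows from (2.2) at $h=0$, because $\tau(\xi)\le C\|\xi\|_{\psi_2}$ for centered $\xi$.

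For the upper bound we recall the usual derivation of Fernique's entropy condition. Let $B(t,\varepsilon)=\{s\in[0,L]:d(s-t)\le\varepsilon\}$. Talagrand's majorizing measure theorem [13] provides a probability measure $\beta$ on $[0,L]$ such that
$$\int_0^2\sqrt{\ln(1/\beta(B(t,\varepsilon)))}\,d\varepsilon\le CM_L\qquad\text{for all }t\in[0,L].$$
The average of $\beta(B(t,\varepsilon))$ over $t$ is at most $\min\{1,2m_L(\varepsilon)\}$. The function $\sqrt{\ln(e/x)}$ is convex and decreasing on $(0,1]$, and is at most $1+\sqrt{\ln(1/x)}$. Averaging over $t$ and using Jensen's inequality, we get
$$\mathcal E_{L,T}\le\int_0^\infty\bar d_L(e^{-u^2})\,du=\int_0^2\sqrt{\ln(1/m_L(\varepsilon))}\,d\varepsilon\le2+CM_L.$$
Corollary 2.2 is proved.

## 3. Technicalities

Let $\nu$ be a probability measure with finite relative entropy $H=H(\nu\,|\,\mathbf P)$. We use the standard inequality
$$\mathbf E_\nu\psi\le H+\ln\mathbf Ee^\psi,\tag{3.1}$$
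in which equality holds when $d\nu/d\mathbf P$ is proportional to $e^\psi$. Taking $\psi=\theta\xi$ and optimizing over $\theta$ gives the well-known criterion
$$\tau(\xi)\le a\iff|\mathbf E_\nu\xi|\le a\sqrt{2H(\nu\,|\,\mathbf P)}\ \text{ for all such }\nu.\tag{3.2}$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^\ell$. We need two facts from [10, Proposition 1, Theorem 2 and Lemma 10]; the second is due to Föllmer.

**(D1)** If $W$ is a standard Brownian motion in $\mathbb R^\ell$ with respect to some filtration and $v$ is adapted, then the law of $W_1+\int_0^1v_s\,ds$ has entropy at most $\frac12\mathbf E\int_0^1|v_s|^2ds$ relative to $\gamma$.

**(D2)** If $H(\nu\,|\,\gamma)<\infty$, then such $W$ and $v$ exist on some filtered space, with $W_1+\int_0^1v_s\,ds$ having law $\nu$ and $\mathbf E\int_0^1|v_s|^2ds\le2H(\nu\,|\,\gamma)$.

**Lemma 3.1.** *Let $W,v$ be as in* (D1), *with $\ell\ge2$, and let $a,b\in\mathbb R^\ell$, $|b|=1$. Put*
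$$\eta=b\cdot W_1,\qquad\eta'=\eta+\int_0^1b\cdot v_s\,ds,\qquad\varepsilon^2=\mathbf E\int_0^1(b\cdot v_s)^2ds<\infty.$$
*Then $|\mathbf E\operatorname{sign}\eta'|\le\varepsilon$ and*
$$\bigl|\mathbf E[(a\cdot W_1)(\operatorname{sign}\eta'-\operatorname{sign}\eta)]\bigr|\le\sqrt5\,|a|\,\varepsilon.$$

*Proof.* Write $a=a'b+a''e$, where $e$ is a unit vector orthogonal to $b$, and put $\zeta=e\cdot W_1$. Apply (D1) to the planar Brownian motion $(e\cdot W,b\cdot W)$ and the drift $(0,b\cdot v)$. It shows that the law of $(\zeta,\eta')$ has entropy at most $\varepsilon^2/2$.

Under the standard Gaussian law of $(x,y)$, the r.v. $\operatorname{sign}y$ is a symmetric sign and $x\operatorname{sign}y$ is standard normal. Both have sub-Gaussian standard $1$, so (3.2) gives
$$|\mathbf E\operatorname{sign}\eta'|\le\varepsilon,\qquad|\mathbf E\zeta\operatorname{sign}\eta'|\le\varepsilon.$$
Also $\mathbf E\zeta\operatorname{sign}\eta=0$. If $\eta$ and $\eta'$ have different signs, then $|\eta|\le|\eta'-\eta|$. Hence $\mathbf E|\eta(\operatorname{sign}\eta'-\operatorname{sign}\eta)|\le2\varepsilon$. Finally, $2|a'|+|a''|\le\sqrt5|a|$. Lemma 3.1 is proved.

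For functions on an interval $J$, put $\langle x,y\rangle=T^{-1}\int_Jxy\,dt$, with norm $\|\cdot\|$. For a centered process $X$, put
$$\Lambda(X)=\sup_{\|g\|\le1}\mathbf E\langle X,g\rangle^2.$$
Then $\Lambda^{1/2}$ is a seminorm and $\Lambda(X)\le\mathbf E\|X\|^2$. On an interval of length $T$ we have $\Lambda(Z)=\lambda_T$. On an interval of length $3T$, splitting into three parts gives $\Lambda(Z)\le3\lambda_T$.

**Proposition 3.1.** *Let $X,Y$ be jointly Gaussian, centered, measurable, mean square continuous processes on a compact interval $J$, with $\mathbf EY^2(t)\equiv1$. Put $F=\langle X,\operatorname{sign}Y\rangle$ and $D^2=\mathbf E\|X\|^2$. Then*
$$\tau(F-\mathbf EF)\le\sqrt{\Lambda(X)|J|/T}+\sqrt5\,D\sqrt{\Lambda(Y)},\tag{3.3}$$
*and, for every real $\theta$,*
$$\mathbf E\exp\bigl\{\theta(F-\mathbf EF)-21\,\theta^2\Lambda(Y)\,(\|X\|^2+D^2)\bigr\}\le1.\tag{3.4}$$

*Proof.* *Step 1: reduction to vectors.* Divide $J$ into $n$ equal intervals, and replace $X,Y$ on each by their values at its left endpoint. The resulting step processes converge to $X,Y$ in $L^2(\Omega\times J)$. So do the signs of those approximating $Y$, since $Y\ne0$ almost everywhere. Thus $D$, $\Lambda(X)$ and $\Lambda(Y)$ converge, and $F$ and $\|X\|^2$ converge in $L^1$. By Fatou's lemma it suffices to treat step processes.

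For step processes, $F$, $\|X\|^2$, $D^2$ and $\Lambda$ all equal their Euclidean counterparts multiplied by $|J|/(nT)$. We may therefore work in $\mathbb R^n$ with the usual inner product, with $n$ in place of $|J|/T$.

Write $X=AG$ and $Y=BG$, where $G$ has law $\gamma$ on $\mathbb R^\ell$, $\ell\ge2$. Let $a_i,b_i$ be the rows of $A,B$. Then $|b_i|=1$ and $\sum|a_i|^2=D^2$. The numbers $\Lambda(X)$ and $\Lambda:=\Lambda(Y)$ are the squared operator norms of $A$ and $B$. We may assume $D>0$.

*Step 2: proof of (3.3).* Let $\nu$ be a law for $G$ with $0<H=H(\nu\,|\,\gamma)<\infty$. Take $W,v$ from (D2) and put
$$u=\int_0^1v_s\,ds,\qquad S=\operatorname{sign}(BW_1),\qquad S'=\operatorname{sign}(B(W_1+u)),$$
the signs being taken coordinatewise. With $\varepsilon_i^2=\mathbf E\int_0^1(b_i\cdot v_s)^2ds$, we have
$$\mathbf E|u|^2\le2H,\qquad\sum_i\varepsilon_i^2\le2\Lambda H.$$
Furthermore,
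$$\mathbf E_\nu F-\mathbf EF=\mathbf E[AW_1\cdot(S'-S)]+\mathbf E[Au\cdot S'].\tag{3.5}$$
Lemma 3.1 and the Cauchy–Schwarz inequality give
$$|\mathbf E[AW_1\cdot(S'-S)]|\le\sqrt5\sum_i|a_i|\varepsilon_i\le D\sqrt{10\Lambda H}.\tag{3.6}$$
The last term of (3.5) is at most $\sqrt n\,\mathbf E|Au|\le\sqrt{2n\Lambda(X)H}$ in absolute value. Now (3.2) yields (3.3).

*Step 3: quadratic forms in the signs.* By Lemma 3.1, $|\mathbf E(z\cdot S')|\le|z|\sqrt{2\Lambda H}$ for all $z\in\mathbb R^n$. As $\nu$ is arbitrary, (3.2) shows that $\mathbf Ee^{z\cdot S}\le e^{\Lambda|z|^2/2}$.

Let $\Gamma$ be a symmetric matrix with $0\le\Gamma\le I$, and let $g$ be an independent standard Gaussian vector. Linearizing the quadratic form as in [7], we obtain
$$\mathbf E\exp\frac{\Gamma S\cdot S}{4\Lambda}=\mathbf E\exp\frac{\Gamma^{1/2}g\cdot S}{\sqrt{2\Lambda}}\le\mathbf E\exp\frac{\Gamma g\cdot g}4=\det(I-\Gamma/2)^{-1/2}\le e^{\operatorname{tr}\Gamma/2}.$$
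The last step uses $(1-x/2)^{-1/2}\le e^{x/2}$ on $[0,1]$. By (3.1),
$$\mathbf E[\Gamma S'\cdot S']\le4\Lambda\bigl(H+\tfrac12\operatorname{tr}\Gamma\bigr).\tag{3.7}$$

*Step 4: proof of (3.4).* We estimate the last term of (3.5) in a different way. Put
$$\kappa=D^2/H,\qquad\Gamma=A(A^\top A+\kappa I)^{-1}A^\top.$$
Then $0\le\Gamma\le I$ and $\operatorname{tr}\Gamma\le D^2/\kappa=H$. The Cauchy–Schwarz inequality for the form $A^\top A+\kappa I$ gives
$$|Au\cdot S'|\le(|Au|^2+\kappa|u|^2)^{1/2}(\Gamma S'\cdot S')^{1/2}.$$
Let $N=\mathbf E_\nu|X|^2+D^2$. Since $Au=A(W_1+u)-AW_1$, we have $\mathbf E|Au|^2\le2N$. Also $\kappa\mathbf E|u|^2\le2D^2\le2N$. Together with (3.7), this gives $|\mathbf E[Au\cdot S']|\le\sqrt{24\Lambda HN}$. Adding (3.6), we find
$$|\mathbf E_\nu F-\mathbf EF|\le9\sqrt{\Lambda HN},$$
which is trivially true for $H=0$ as well.

Let $\psi$ be the exponent in (3.4). It is bounded above and has at most quadratic growth in $G$. So the measure $\nu$ with density proportional to $e^\psi$ has finite entropy, and
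$$\ln\mathbf Ee^\psi=\mathbf E_\nu\psi-H\le9|\theta|\sqrt{\Lambda HN}-21\theta^2\Lambda N-H\le0,$$
because $9^2\le4\cdot21$. Proposition 3.1 is proved.

The next lemma is Gallagher's large sieve argument [5].

**Lemma 3.2.** $\lambda_T\le3\pi q_T$.

*Proof.* Let $\int_0^Tg^2dt\le1$ and $G(\omega)=\int_0^Tg(t)e^{i\omega(t-T/2)}dt$. Then $\operatorname{Var}\int_0^TgZ\,dt=\int|G|^2d\mu$. By Plancherel's theorem, $\int|G|^2d\omega\le2\pi$ and $\int|G'|^2d\omega\le\pi T^2/2$.

Let $I_\omega$ be the interval of length $1/T$ centered at $\omega$. Every $C^1$ function $f$ satisfies $f(\omega)\le T\int_{I_\omega}f+\frac12\int_{I_\omega}|f'|$. Apply this to $f=|G|^2$ and integrate with respect to $\mu$. Fubini's theorem gives
$$\int|G|^2d\mu\le q_T\Bigl(T\int|G|^2d\omega+\int|G||G'|\,d\omega\Bigr)\le3\pi Tq_T.$$
Lemma 3.2 is proved.

All our lower bounds come from Cameron–Martin shifts.

**Lemma 3.3.** *Let $\xi$ be centered and jointly Gaussian with $Z$, and let $m(t)=\mathbf E\xi Z(t)$. Then, with $\operatorname{sign}0=0$,*
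$$\Bigl|\frac1T\int_0^Tm(t)\operatorname{sign}m(t+h)\,dt\Bigr|\le\tau_T(h)\sqrt{\mathbf E\xi^2}.$$

*Proof.* For $a>0$ let $d\nu=\exp\{a\xi-a^2\mathbf E\xi^2/2\}\,d\mathbf P$. This measure has entropy $a^2\mathbf E\xi^2/2$, and under it $Z$ is distributed as $Z+am$ is under $\mathbf P$. Denoting by $\Phi$ the standard normal distribution function, we have
$$a^{-1}\mathbf E_\nu\widehat U^r(h)=\frac1T\int_0^Tm(t)\bigl(2\Phi(am(t+h))-1\bigr)dt+O(1/a).$$
By (3.2), the left side is at most $\tau_T(h)\sqrt{\mathbf E\xi^2}$ in absolute value. It remains to let $a\to\infty$. Lemma 3.3 is proved.

## 4. Proofs of the main results

### Proof of Theorem 2.1

By symmetry and the Laplace transform computed in [6, Proposition 3.2],
$$\mathbf Ee^{\theta Z(t)\operatorname{sign}Z(t+h)}=2\mathbf E\bigl[e^{\theta Z(t)}\mathbf 1_{\{Z(t+h)>0\}}\bigr]=2e^{\theta^2/2}\Phi(\theta\rho(h)).$$
The function $\ln\Phi$ is concave, so it lies below its tangent at zero: $2\Phi(x)\le e^{x\sqrt{2/\pi}}$. Hence $Z(t)\operatorname{sign}Z(t+h)-\rho^r(h)$ has sub-Gaussian standard at most $1$. Jensen's inequality in $t$ gives $\tau_T(h)\le1$.

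Next apply (3.3) with $J=[0,T]$, $X=Z$ and $Y=Z(\cdot+h)$. It gives $\tau_T(h)\le(1+\sqrt5)\sqrt{\lambda_T}$. Lemma 3.2 completes (2.1), since $3\pi(1+\sqrt5)^2<100$. Note that this argument applies to negative $h$ too.

In proving (2.2) we may assume that $h\le T$ and that the interval $I$ appearing there has mass $q=\mu(I)>0$. Under the spectral isometry $Z(t)\leftrightarrow e^{iut}$, the function $\mathbf 1_I$ corresponds to a complex Gaussian r.v. $\zeta$ with
$$\mathbf E|\zeta|^2=q,\qquad c(t):=\mathbf EZ(t)\bar\zeta=\int_Ie^{iut}\mu(du).$$
For $0\le s\le2T$ we have $|c(s)|\ge\int_I\cos((u-\omega)s)\,\mu(du)\ge q/2$. Moreover,
$$|c(t)-e^{-i\omega h}c(t+h)|\le\frac{qh}{2T}.\tag{4.1}$$

Apply Lemma 3.3 to $\xi=\operatorname{Re}(e^{i\varphi}\bar\zeta)$, for which $\mathbf E\xi^2\le q$ and $m(t)=\operatorname{Re}(e^{i\varphi}c(t))$. Average over $\varphi$ by means of the identity
$$\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}(e^{i\varphi}z)\operatorname{sign}\operatorname{Re}(e^{i\varphi}w)\,d\varphi=\frac2\pi\,\frac{\operatorname{Re}(z\bar w)}{|w|},\qquad w\ne0.$$
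By (4.1), the quantity $\operatorname{Re}(c(t)\overline{c(t+h)})/|c(t+h)|$ differs from $|c(t+h)|\cos\omega h$ by at most $qh/(2T)$. Consequently
$$\tau_T(h)\sqrt q\ge\frac2\pi\Bigl(\frac q2|\cos\omega h|-\frac{qh}{2T}\Bigr),$$
which is (2.2).

Taking $h=0$ gives the lower bound in (2.3). The final assertion follows from $\max\{|\cos x|,|\cos2x|\}\ge1/2$. Theorem 2.1 is proved.

### Proof of Theorem 2.2

Let $\rho\ge0$. We have
$$\sigma_{2T}^2=\frac1T\int_0^{2T}\Bigl(1-\frac t{2T}\Bigr)\rho(t)\,dt\ge\frac1{2T}\int_0^T\rho(t)\,dt,$$
and $\sigma_{2T}\le\sigma_T$ by the triangle inequality. Schur's test gives $\lambda_T\le2T^{-1}\int_0^T\rho\,dt\le4\sigma_T^2$. Thus (2.1) implies $\tau_T(h)\le7\sigma_T$.

For the lower bound, put $\bar Z=T^{-1}\int_0^TZ\,dt$ and $\xi=\bar Z+\varepsilon\int_h^{T+h}Z\,dt$ with $\varepsilon>0$. Since $\rho$ is continuous and nonnegative and $\rho(0)=1$, the function $m(t)=\mathbf E\xi Z(t)$ is strictly positive on $[h,T+h]$. Lemma 3.3 gives $\mathbf E\xi\bar Z\le\tau_T(h)\sqrt{\mathbf E\xi^2}$. Letting $\varepsilon\to0$, we obtain $\tau_T(h)\ge\sigma_T$.

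Now let $\rho(t)=e^{-\alpha|t|}$. The value of $\sigma_T^2$ in (2.4) is an elementary integral, so it remains to show that $\tau_T(h)\le\sigma_T$. Reversing time shows that $\widehat R^r(h)$ has the same law as $T^{-1}\int_0^TZ(t+h)\operatorname{sign}Z(t)\,dt$.

Represent $Z(t)=\int k(t-s)\,dW_s$, where $k(u)=\sqrt{2\alpha}\,e^{-\alpha u}\mathbf 1_{\{u\ge0\}}$ and $W$ is a two-sided Brownian motion. Let $(\mathcal F_s)$ be the filtration of its increments, and put $\beta_t(s)=\mathbf E[\operatorname{sign}Z(t)\,|\,\mathcal F_s]$. We have
$$Z(t+h)\operatorname{sign}Z(t)=e^{-\alpha h}|Z(t)|+\int_t^{t+h}k(t+h-s)\operatorname{sign}Z(t)\,dW_s.$$
The Clark–Ocone formula [12, Section 1.3] gives
$$|Z(t)|=\sqrt{2/\pi}+\int_{-\infty}^tk(t-s)\beta_t(s)\,dW_s.$$
For $s\le t$ we have $e^{-\alpha h}k(t-s)=k(t+h-s)$, and for $s\ge t$ we have $\beta_t(s)=\operatorname{sign}Z(t)$. The two formulas therefore combine into
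$$Z(t+h)\operatorname{sign}Z(t)-\rho^r(h)=\int k(t+h-s)\beta_t(s)\,dW_s.$$

Average this over $t_i=iT/n$, $1\le i\le n$. The result is a stochastic integral whose integrand is bounded in absolute value by the nonrandom function $n^{-1}\sum_ik(t_i+h-s)$. By the exponential supermartingale inequality, its sub-Gaussian standard is at most the $L^2$ norm of that function. This norm is the standard deviation of $n^{-1}\sum_iZ(t_i+h)$, which tends to $\sigma_T$. Fatou's lemma gives $\tau_T(h)\le\sigma_T$. Theorem 2.2 is proved.

### Proof of Theorem 2.3

We chain by averaging over small sets, as in the theory of stationary processes and random Fourier series [11]. Controlling the increments of a bilinear form through a random norm is in the spirit of [9]. The useful point here is that the random norm in (3.4) will not depend on the lag.

Write $q=q_T$ and $U=\widehat U^r$, the latter defined for all real lags. Let $\nu$ be a probability measure with $H=H(\nu\,|\,\mathbf P)<\infty$. We shall prove that
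$$\mathbf E_\nu\sup_{0\le h\le L}|U(h)|\le C\sqrt q\,\bigl(1+\mathcal E_{L,T}+\sqrt H\bigr).\tag{4.2}$$
This suffices. Indeed, take the same $C$ in (2.5), and suppose that the event there has probability greater than $e^{-x^2}$. Conditioning $\mathbf P$ on this event gives a measure $\nu$ with $H<x^2$ that violates (4.2).

*Step 1: averaging kernels.* For $k\ge0$ put $e_k=\bar d_L(e^{-2^k})$. The set $\{t\in[0,L]:d(t)\le e_k\}$ has measure at least $Le^{-2^k}$. Divide $[0,L]$ into $4^k$ equal intervals, and take the part of this set in the interval where it has the largest measure. Translate that part so that one of its points moves to zero. Since $d$ is even and subadditive, the resulting set $\Delta_k$ satisfies
$$|\Delta_k|\ge L4^{-k}e^{-2^k},\qquad|z|\le4^{-k}L\ \text{ and }\ d(z)\le2e_k\quad\text{for }z\in\Delta_k.$$
Let $p_k$ be the uniform probability density on $\Delta_k$.

Put $X=Z\mathbf 1_{[0,T]}$, and let $\|\cdot\|$ and $\Lambda$ refer to the whole line. Both are invariant under translations, and $\Lambda(X)=\lambda_T$. For $z\in\Delta_k$,
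$$\mathbf E\|X(\cdot+z)-X\|^2\le d^2(z)+2|z|/T\le\delta_k^2,\qquad\text{where }\delta_k=2e_k+2^{1-k}.\tag{4.3}$$
The sequence $\delta_k$ is nonincreasing.

For a bounded function $p$ with compact support, put $X_p(s)=\int X(s+z)p(z)\,dz$. This is a mean square continuous Gaussian process, and a change of variables gives
$$(\widehat R^r*p)(y)=\langle X_p,\operatorname{sign}Z(\cdot+y)\rangle.\tag{4.4}$$

*Step 2: two auxiliary estimates.* Let $V$ be a continuous process, and let $N\ge0$ be an r.v. such that $\mathbf Ee^{\theta V(y)-\theta^2N}\le1$ for all real $\theta$ and $y$. We claim that, for $k\ge1$,
$$\mathbf E_\nu\sup_{-L\le h\le2L}|(V*p_k)(h)|\le2\sqrt{(H+3\cdot2^k)\,\mathbf E_\nu N}.\tag{4.5}$$
Indeed, for $\theta>0$ Jensen's inequality gives
$$\exp\Bigl\{\theta\sup_{-L\le h\le 2L}|(V*p_k)(h)|-\theta^2N\Bigr\}\le\frac1{|\Delta_k|}\int_{-2L}^{3L}\bigl(e^{\theta V(y)}+e^{-\theta V(y)}\bigr)e^{-\theta^2N}dy.$$
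The right side has expectation at most $10L/|\Delta_k|\le e^{3\cdot2^k}$. Apply (3.1) and optimize over $\theta$ to obtain (4.5).

Next, let $\widetilde X$ be a nonzero centered Gaussian element of $L^2(\mathbb R)$. Diagonalizing its covariance and using $(1-x/2)^{-1/2}\le e^{x/2}$ on $[0,1]$, we get
$$\ln\mathbf E\exp\frac{\|\widetilde X\|^2}{4\Lambda(\widetilde X)}\le\frac{\mathbf E\|\widetilde X\|^2}{2\Lambda(\widetilde X)}.$$
Hence (3.1) yields
$$\mathbf E_\nu\|\widetilde X\|^2\le2\mathbf E\|\widetilde X\|^2+4\Lambda(\widetilde X)H,\tag{4.6}$$
which is also true for $\widetilde X=0$.

*Step 3: the chain.* Define $K\ge1$ by $2^{K-1}\le1/q<2^K$. Let $j$ be the smaller of $K$ and the least positive integer whose power of two is at least $H$. Then $2^j\le2(1+H)$, and $H\le2^k$ whenever $j\le k<K$. With $V_k=U*(p_{k+1}-p_{k-1})$, telescoping gives
$$U=U*p_j*p_{j-1}+\sum_{k=j}^{K-1}V_k*p_k+(U-U*p_K*p_{K-1}).\tag{4.7}$$

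For the first term, (2.1) allows us to use (4.5) with $V=U$ and $N=50q$. Since $p_{j-1}$ is a probability density on $[-L,L]$,
$$\mathbf E_\nu\sup_{[0,L]}|U*p_j*p_{j-1}|\le C\sqrt{q(1+H)}.\tag{4.8}$$

For the middle terms, put $X_k=X_{p_{k+1}-p_{k-1}}$. This process vanishes outside $J=[-T,2T]$. By (4.3) and Minkowski's inequality,
$$\mathbf E\|X_k\|^2\le4\delta_{k-1}^2,\qquad\Lambda(X_k)\le4\lambda_T.$$
In view of (4.4), apply (3.4) on $J$ to $X_k$ and $Z(\cdot+y)$. It shows that $V_k$ satisfies the hypothesis of (4.5) with
$$N_k=63\lambda_T\bigl(\|X_k\|^2+\mathbf E\|X_k\|^2\bigr),$$
which does not depend on $y$. By (4.6) and Lemma 3.2, $\mathbf E_\nu N_k\le Cq(\delta_{k-1}^2+qH)$. Therefore
$$\mathbf E_\nu\sup_{[0,L]}|V_k*p_k|\le C\sqrt{2^kq}\,\bigl(\delta_{k-1}+\sqrt{qH}\bigr),\qquad j\le k<K.\tag{4.9}$$

For the last term, put $X^*=X-X_{p_K*p_{K-1}}$. This process vanishes outside $[-2T,3T]$ and satisfies $\mathbf E\|X^*\|^2\le4\delta_{K-1}^2$ and $\Lambda(X^*)\le4\lambda_T$. By (4.4) and the Cauchy–Schwarz inequality, the last term of (4.7) is bounded at every lag by $\sqrt5(\|X^*\|+\mathbf E\|X^*\|)$. Using (4.6) and $2^Kq>1$, we get
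$$\mathbf E_\nu\sup_{[0,L]}|U-U*p_K*p_{K-1}|\le C\bigl(\sqrt{2^Kq}\,\delta_{K-1}+\sqrt{qH}\bigr).\tag{4.10}$$

The choice of $K$ ensures that $\sum_{k<K}\sqrt{2^kq}\le C$. Adding (4.8)–(4.10), we find
$$\mathbf E_\nu\sup_{[0,L]}|U|\le C\sqrt q\,\Bigl(1+\sqrt H+\sum_{k=0}^{K-1}2^{k/2}\delta_k\Bigr).$$
Finally, $\bar d_L(e^{-u^2})\ge e_k$ on $[2^{(k-1)/2},2^{k/2}]$. For $0\le k<K$ these intervals have disjoint interiors and lie in $[0,q^{-1/2}]$. Hence $\sum_{k=0}^{K-1}2^{k/2}\delta_k\le C(1+\mathcal E_{L,T})$, and (4.2) follows. Theorem 2.3 is proved.
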